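# LIMITS OF MULTI-BRANCH RULE LEARNING FOR CELL COMPLETION ON LATIN TABLES

Claude

*Autonomous unpublished manuscript*

## Abstract

Faithful rule learners for tabular cell completion score a candidate value by counting paths, each starting at one known cell. Multi-branch and cyclic patterns have been proposed for capturing dependencies among several cells. We study how far this approach can go on *Latin tables*, where $k$ key cells determine the missing cell and any $k-1$ of them reveal nothing about it. Our main theorem covers every model that thresholds a weighted sum of pattern counts, with at most $j$ key cells per pattern. Such a model separates true rows from corrupted rows with advantage $O(j^3/\sqrt k)$, regardless of pattern shapes, weights, side tables and the number of cell values. For every fixed $j$ this order is attained. The proof extends the asymptotic Gotsman–Linial bound to $(k-1)$-wise independent distributions over arbitrary finite alphabets. On the table of sums modulo an even $n>2k$, any fixed exact-completion rate strictly between $1/2$ and $1$ takes $\Theta(\sqrt k)$ branches with sum aggregation, and all $k$ with max aggregation. Even for $k=2$, path-based models complete exactly only a vanishing fraction of a large Latin table.

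## 1 Introduction

A cell in a table often depends on several other cells at once. In a crossover trial, the treatment is fixed by the patient and the period together, although neither is informative alone (Figure 1). A check digit is fixed by all the preceding digits, and is unpredictable if one is hidden. Dependencies of this kind are what distinguish a table of high arity from a collection of binary relations.

| Patient | Period | Treatment |
|---|---|---|
| *Ann* | 1 | *Drug* |
| *Ann* | 2 | *Placebo* |
| *Bob* | 1 | *Placebo* |
| *Bob* | 2 | **?** |

*Figure 1: A Latin table with two key columns.*

Differentiable rule learners were first developed for binary relations (Yang et al., 2017; Sadeghian et al., 2019). Later work extracted Datalog programs that reproduce their outputs exactly (Tena Cucala et al., 2022; Wang et al., 2024). Anonymous (2027) carries this to tables with two models: MC, which sums path weights, and MC-max, which takes their maximum. That paper proposes multi-branch or cyclic rules as the next step towards dependencies among several attributes.

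This raises two questions. How many cells must a pattern join to capture such a dependency? And can counting replace joins? The syntax of the extracted rules does not answer them: a rule extracted from MC may mention every known cell, although each path starts from only one.

For two-valued cells, these are classical questions about parity (Minsky & Papert, 1969; Aspnes et al., 1994). Tables usually have far more values than columns, and a new difficulty then appears. With $n$ values per column, true rows form a $1/n$ fraction of all tuples. A bound on what a model does on most tuples can therefore miss every true row. We remove this dependence on $n$.

We prove three groups of results for Latin tables with $k$ key columns.

1. Sum models with at most $j$ key cells per pattern have advantage $O(j^3/\sqrt k)$ on every such table, so constant advantage needs $j=\Omega(k^{1/6})$ (Section 4).
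2. The order $k^{-1/2}$ is optimal for each fixed $j$. On sums modulo a large even number, counting reduces the number of branches needed quadratically, and no further (Section 5).
3. With two key columns, the best exact-completion rate of MC tends to zero as $n$ grows, while its best top-1 accuracy tends to $3/4$ (Section 6).

The central new step is a stability theorem for low-degree functions (Theorem 2).

## 2 Background

**Tabular Cell Completion.** A database is a finite set of facts. We consider incomplete facts $T(x_1,\dots,x_k,?)$ and call $x=(x_1,\dots,x_k)$ the *key*. From the complete facts, a model computes a score $s(x,y)$ for each candidate $y$. Given a threshold $\beta$, it returns $\mathrm{out}(x)=\{y:s(x,y)>\beta\}$. The database may contain any rows of $T$ and any other tables, which we call *side tables*.

**Latin Tables.** Let $n,k\ge2$ and $V=\{0,\dots,n-1\}$. A *Latin table* consists of the rows $(x,h(x))$, where $h:V^k\to V$ is a bijection in each argument when the others are fixed. The *sum table* has $h(x)=\sum_r x_r \bmod n$.

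**Performance Measures.** Let $X$ be uniform on $V^k$, let $Y=h(X)$, and let $Y'$ be an independent uniform element of $V$. Define

$$
\begin{aligned}
\mathrm{adv}&=\Pr[Y\in\mathrm{out}(X)]-\Pr[Y'\in\mathrm{out}(X)],\\
\mathrm{exact}&=\Pr[\mathrm{out}(X)=\{Y\}],\\
\mathrm{top}&=\Pr[s(X,Y)>s(X,y)\text{ for all }y\ne Y].
\end{aligned}
$$

Clearly $\mathrm{exact}\le\mathrm{top}$. On a balanced test of true rows against rows with a random wrong last cell, accuracy equals $\frac12+\frac{n}{2(n-1)}\mathrm{adv}$. We restrict candidates to $V$, which can only help a model. Bounds on $\mathrm{exact}$ and $\mathrm{top}$ also bound the number of successes on any set of masked rows.

**Low-Degree Functions.** A real function on a product of finite sets has *degree at most $j$* if it is a sum of functions that each depend on at most $j$ coordinates. On $\{-1,1\}^k$ this is polynomial degree. For $z\in\{-1,1\}^k$, we write $z^r$ and $z^B$ for $z$ with coordinate $r$, or all coordinates in $B$, flipped. Throughout, $j\ge1$, and $C,C_1,\dots$ are absolute constants.

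## 3 Multi-Branch Models for Cell Completion

### 3.1 Model Definition

**Definition 1.** A *pattern* is a conjunction $\Phi(x,y,\mathbf u,\mathbf v)$ of atoms, equalities and inequalities. Its *count* at $(x,y)$ is the number of assignments to $\mathbf u$ that extend to a match in the complete facts. It is a *$j$-branch* pattern if at most $j$ of the variables $x_1,\dots,x_k$ occur in it.

A pattern may be arbitrarily large and may contain cycles.

**Definition 2.** A *$j$-branch model* consists of a threshold $\beta$ and finitely many $j$-branch patterns with real weights. A *sum model* takes the weighted sum of the counts as its score. A *max model* outputs $y$ if some pattern of weight above $\beta$ has a match.

MC is a one-branch sum model (Anonymous, 2027, Lemma 1), and MC-max is a one-branch max model. The rule extraction of that paper extends to sum models with nonnegative weights and threshold. A count of weight $w>0$ can be truncated at $\lfloor\beta/w\rfloor+1$, and a lower bound on a count is expressed by copies of the pattern and inequalities. Our upper bounds also allow negative weights.

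### 3.2 Model Interpretation

The first part of the next lemma is all that our upper bounds use about sum models. The other two parts serve the constructions.

**Lemma 1.**

1. *On every database and for every $y$, the score of a $j$-branch sum model has degree at most $j$ in $x$.*
2. *For every $f:V^2\to\mathbb Z$, there are two binary side tables and an MC model of depth 2 and rank 1 whose score on $V^k\times V$ is $\sum_r f(x_r,y)$ plus an arbitrarily large constant. Other candidates score zero.*
3. *Let $p(x,y)$ be a real polynomial of total degree at most $j$ in the numerical values of the cells. Some $j$-branch sum model with nonnegative weights outputs $y$ exactly when $p(x,y)>0$. Its only side table is the order on $V$.*

## 4 Limits of Sum Aggregation

We first study how a low-degree function reacts when one coordinate is redrawn, and then apply this to scores. All proofs are in Appendix B.

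### 4.1 Stability under Corruption of One Cell

Our starting point is the asymptotic form of a conjecture of Gotsman & Linial (1994).

**Lemma 2** (OpenAI, 2026). *If $F:\{-1,1\}^k\to\mathbb R$ has degree at most $d\ge1$, then for uniform $z$,*

$$\sum_{r=1}^k\Pr\big[\mathbb 1\{F(z)>0\}\ne\mathbb 1\{F(z^r)>0\}\big]\le6d\sqrt k .$$

This lemma and its proof are not ours. We recall them, with a different constant, from the cited preprint. Since we cite it from memory, Appendix B.2 gives the proof in full.

We need stability of the value of $F$ as well as its sign. Write $a\approx b$ if $|a-b|\le\frac14\min(|a|,|b|)$. Let $U$ be a product distribution on a product of $k$ finite sets. Given $X$, let $\widetilde X$ be obtained by redrawing one uniformly chosen coordinate from its marginal under $U$.

**Theorem 1.** *If $F$ has degree at most $j$ and $X\sim U$, then $\Pr[F(X)\not\approx F(\widetilde X)]\le C_1j^2/\sqrt k$.*

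The next theorem allows $X$ to lie in a set of arbitrarily small $U$-probability.

**Theorem 2.** *Let $X\sim\mu$, where every marginal of $\mu$ on $k-1$ coordinates is pointwise at most $\kappa$ times the corresponding marginal of $U$. If $F$ has degree at most $j$, then*

$$\Pr\Big[\,|F(X)-F(\widetilde X)|>\tfrac12|F(\widetilde X)|\,\Big]\le \frac{C\kappa j^3}{\sqrt k}.$$

*Outside this event, $F(X)$ and $F(\widetilde X)$ are both positive, both negative or both zero.*

Intuitively, $F(X)$ is a sum of $j+1$ finite differences, each of which ignores one coordinate of $X$. Each difference therefore behaves as if $X$ were drawn from $U$. Theorem 1 makes the differences decrease geometrically, and the first of them is $F(\widetilde X)$.

### 4.2 Consequences for Cell Completion

Take $U$ uniform on $V^k$. In a Latin table, the keys with a given last cell satisfy the hypothesis of Theorem 2 with $\kappa=1$.

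**Theorem 3.** *Let $\eta=Cj^3/\sqrt k$. For every Latin table with $k$ key columns, every database and every $j$-branch sum model,*

$$|\mathrm{adv}|\le\eta\qquad\text{and}\qquad \mathrm{exact}\le\mathrm{top}\le\frac1n+\sqrt{2\eta}.$$

The model and the side tables may be chosen with full knowledge of the answers. Thus neither greater depth or rank nor more training data removes the limitation. The constant $C$ is large, so the theorem concerns wide keys; Section 6 treats narrow ones.

The argument also covers partial tables. Suppose a table in $V^{k+1}$ has at least $n^k/\kappa$ rows, any two of which differ in at least two cells. If $n_y>0$ rows end in $y$, their keys satisfy Theorem 2 with parameter $n^{k-1}/n_y$. Averaging over $y$ shows that redrawing a random key cell of a random row changes the decision with probability at most $\kappa\eta$.

## 5 Sum versus Max Aggregation

The sum table shows that the dependence of the advantage bound on $k$ is optimal.

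**Theorem 4.** *On the sum table, the following hold for all $n,k\ge2$.*

1. *With suitable side tables, some MC model has $\mathrm{adv}\ge1/(24\sqrt k)$.*
2. *For $j\ge2$, some $j$-branch sum model with nonnegative weights, using only the order on $V$, never outputs a wrong value and has*
$$\mathrm{exact}\ge\max\Big\{\tfrac1{14}\min\big(1,j/\sqrt k\big),\ 1-2e^{-(\lfloor j/2\rfloor-1)^2/(2k)}\Big\}.$$
3. *If $n$ is even, every $j$-branch sum model has $\mathrm{top}\le\frac12+3j/\sqrt k$ on every database.*

Max aggregation has no counterpart to part 2.

**Proposition 1.** *On every Latin table and every database, a $(k-1)$-branch max model has $\mathrm{exact}\le k/n$.*

Together with Theorem 3, these results give the following.

**Corollary 1.** *For fixed $j$, the largest advantage of a $j$-branch sum model over all Latin tables and databases is $\Theta(k^{-1/2})$, uniformly in $n$. For fixed $a\in(\frac12,1)$ and even $n>2k$, reaching $\mathrm{exact}\ge a$ on the sum table takes $\Theta(\sqrt k)$ branches with sum aggregation and requires all $k$ branches with max aggregation.*

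## 6 The MC Model on Ternary Tables

The tabular benchmarks of Anonymous (2027) have median arity three, which corresponds to $k=2$. Here the limits come from extremal combinatorics.

**Theorem 5.** *Let $k=2$. Let $e_n$ and $t_n$ be the largest values of $\mathrm{exact}$ and $\mathrm{top}$ over all Latin tables on $n$ values, all databases and all one-branch sum models. Then, as $n\to\infty$,*

$$e^{-O(\sqrt{\log n})}\le e_n=o(1),$$

*and $t_n=\lceil 3n^2/4\rceil/n^2$ for every $n$. Both lower bounds are attained by MC models on the sum table.*

Fixing all but two key cells extends both upper bounds to every $k\ge2$. The gap between $e_n$ and $t_n$ is caused by the fixed threshold, which is also what faithful rule extraction relies on. An MC score can rank the true value first in three quarters of the rows. No MC score and threshold can return that value alone in a constant fraction of them.

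## 7 Conclusion and Future Work

On Latin tables, pattern-counting models with a bounded number of branches lose their advantage as the key widens, and the best possible rate is $k^{-1/2}$. Counting is nevertheless a partial substitute for joins: on sums modulo a large even number it saves a quadratic factor over max aggregation.

Two gaps remain. For arbitrary Latin tables we prove that constant advantage needs $\Omega(k^{1/6})$ branches, while our construction uses $O(\sqrt k)$. We do not know whether $j^3$ can be replaced by $j$ in Theorem 2. We also do not know whether the square root in the top-1 bound of Theorem 3 is necessary.

## References

Anonymous. Faithful rule learning for tabular cell completion. Under review at ICLR, 2027.

J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14, 1994.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32, 1946.

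I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 39, 2010a.

I. Diakonikolas, D. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. In *FOCS*, 2010b.

P. Gopalan, R. O'Donnell, Y. Wu, and D. Zuckerman. Fooling functions of halfspaces under product distributions. In *CCC*, 2010.

C. Gotsman and N. Linial. Spectral properties of threshold functions. *Combinatorica*, 14, 1994.

B. Johnson, C. Kerce, and F. Fekri. GLIDR: Graph-like inductive logic programming with differentiable reasoning. arXiv:2508.06716, 2025.

D. Kane. A small PRG for polynomial threshold functions of Gaussians. In *FOCS*, 2011.

D. Kane. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 23, 2014.

S. Kopparty, G. Moshkovitz, and J. Zuiddam. Geometric rank of tensors and subrank of matrix multiplication. In *CCC*, 2020.

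M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

M. Morris, D. Tena Cucala, and B. Cuenca Grau. Logical expressivity and explanations for monotonic GNNs with scoring functions. arXiv:2508.14091, 2025.

OpenAI. Average sensitivity of polynomial threshold functions. Preprint, 2026. Cited from memory.

Y. Peres. Noise stability of weighted majority. Preprint, 2004.

I. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, 1978.

A. Sadeghian, M. Armandpour, P. Ding, and D. Z. Wang. DRUM: End-to-end differentiable rule mining on knowledge graphs. In *NeurIPS*, 2019.

V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 375/376, 1987.

E. Szemerédi. Regular partitions of graphs. In *Problèmes combinatoires et théorie des graphes*, 1978.

D. Tena Cucala, B. Cuenca Grau, and B. Motik. Faithful approaches to rule learning. In *KR*, 2022.

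D. Tena Cucala, B. Cuenca Grau, B. Motik, and E. Kostylev. On the correspondence between monotonic max-sum GNNs and Datalog. In *KR*, 2023.

X. Wang, D. Tena Cucala, B. Cuenca Grau, and I. Horrocks. Faithful rule extraction for differentiable rule learning models. In *ICLR*, 2024.

F. Yang, Z. Yang, and W. Cohen. Differentiable learning of logical rules for knowledge base reasoning. In *NeurIPS*, 2017.

## A Extended Related Work

**Rule Learning.** Expressivity results for faithful models identify Datalog programs equivalent to a model (Tena Cucala et al., 2023; Morris et al., 2025). Anonymous (2027) separates MC from MC-max on one small database. Johnson et al. (2025) learn graph-shaped rules differentiably. We instead bound the accuracy attainable by a whole model class.

**Threshold Functions.** For $n=2$, a Latin table is a parity table, and Aspnes et al. (1994) give the optimal order $j/\sqrt k$. Theorem 4 adapts classical arguments for parity. Kane (2014) proved Lemma 2 for fixed degree up to polylogarithmic factors. Applied directly to a Latin table, Lemma 2 gives advantage $O(nj/\sqrt k)$, which is vacuous for $n\ge\sqrt k$.

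**Bounded Independence.** Bounded independence fools Boolean halfspaces and quadratic thresholds (Diakonikolas et al., 2010a;b), and halfspaces over product distributions with moment conditions (Gopalan et al., 2010). Those results need less independence than Theorem 2. In return, Theorem 2 allows any degree and alphabet and has no moment conditions. Comparing successive derivatives is an idea from the Gaussian setting (Kane, 2011). The random blocks in Appendix B.3 are due to Peres (2004).

**Extremal Combinatorics.** The bounds on $e_n$ adapt the arguments of Ruzsa & Szemerédi (1978) and Behrend (1946). The value of $t_n$ is obtained by reduction to Strassen (1987) and Kopparty et al. (2020).

## B Proofs

### B.1 Proof of Lemma 1

**Part 1.** For fixed $y$, each count depends on at most $j$ key cells.

**Part 2.** Add a large integer to $f$ to make it positive. For each $(a,c)$, create $f(a,c)$ fresh constants $u$ with facts $E(a,u)$ and $E'(u,c)$. Give weight one to the forward $E$-transition in the first step and to the forward $E'$-transition in the second. Set all other weights to zero.

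**Part 3.** Let $N=n-1$. With $u$ fresh and counted, the atoms $\mathrm{Less}(u,v)$ and $\mathrm{Less}(v,u)$ have counts $v$ and $N-v$. Conjunctions of such atoms give products of these counts. Monomials with negative coefficients are rewritten using

$$-v_1\cdots v_i=-N^i+\sum_{a=1}^iN^{i-a}\,v_1\cdots v_{a-1}(N-v_a).$$

Hence $p$ is a constant plus a nonnegative combination of counts of patterns with at most $j$ atoms. Move the constant into the threshold. ∎

### B.2 Proof of Lemma 2

Let $I$ be the sum to be bounded. Since $I\le k$, assume $d\le\sqrt k$. Subtracting a small constant makes $F$ nowhere zero without changing its positive set. For matrices indexed by the cube, put $\|A\|^2=2^{-k}\sum_{z,u}A_{zu}^2$.

Let $W_t=\{\sqrt{|F|}\,g:\deg g\le t\}$, with $W_{-1}=0$. Let $\Pi_t$ be the orthogonal projection onto $W_t\cap W_{t-1}^\perp$, which has dimension $\binom kt$. Set $M=\sum_t(t-k/2)\Pi_t$. Then $\|M\|^2=k/4$.

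**Entries of $M$.** Let $Z$ be multiplication by $z_r$. It is symmetric and maps $W_t$ into $W_{t+1}$. So $Z=Z^++Z^0+Z^-$, where the three parts change $t$ by $1$, $0$ and $-1$. From $Z^2=\mathrm{Id}$ we get

$$(Z^\pm)^2=0,\qquad Z^+Z^-+Z^-Z^+=\mathrm{Id}-(Z^0)^2.$$

Thus $MZ-ZM=Z^+-Z^-$ has operator norm at most one. Its entries are $M_{zu}(u_r-z_r)$. It follows that $|M_{zu}|\le\frac12$ for $z\ne u$ and, summing over $r$, that

$$2^{-k}\sum_{z,u}\mathrm{dist}(z,u)M_{zu}^2\le k/4.$$

Let $m_0,m_1,m_2$ be the contributions to $\|M\|^2$ from Hamming distance $0$, $1$ and at least $2$. Then $m_1+2m_2\le m_0+m_1+m_2$. So $m_2\le m_0$ and $m_1\ge k/4-2m_0$.

Let $m_*$ be the contribution from edges on which $F$ changes sign. The entry bound gives $m_1\le m_*+(k-I)/4$. Therefore

$$I\le8(m_0+m_*).\tag{1}$$

**Using the degree.** Let $H$ be multiplication by $\mathrm{sign}(F(z))\prod_rz_r$. A polynomial of degree below $k$ is orthogonal to $\prod_rz_r$. Hence $\Pi_aH\Pi_b=0$ whenever $a+b<k-d$.

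Since $H$ is orthogonal, the numbers $\|\Pi_aH\Pi_b\|^2$ define a distribution on pairs $(a,b)$ with both marginals $\mathrm{Bin}(k,\frac12)$. The multiplier defining $H$ is equal at the two ends of a sign-changing edge, so

$$4(m_0+m_*)\le\|MH+HM\|^2=\mathbb E(a+b-k)^2.\tag{2}$$

Put $p=a-k/2+d$ and $q=k/2-b$. Then $p\ge q$, and $p$ has the law of $q+d$. For real $p\ge q$ we have $(p-q)^2\le2(p|p|-q|q|)$. As $a+b-k$ has mean zero,

$$\mathbb E(a+b-k)^2+d^2=\mathbb E(p-q)^2\le2\big(2d\,\mathbb E|q|+d^2\big)\le2d\sqrt k+2d^2.$$

So the right side of (2) is at most $3d\sqrt k$, and (1) gives the claim. ∎

### B.3 Proof of Theorem 1

Draw two independent points from $U$, and let a uniform $z\in\{-1,1\}^k$ choose between them in each coordinate. The restriction of $F$ to this cube has degree at most $j$. A random edge of the cube has the law of $(X,\widetilde X)$. It therefore suffices to treat the uniform cube. The condition $a\not\approx b$ is open, so after adding a small constant we may assume that $F$ is nowhere zero.

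Let $\rho(a,b)=|\ln(a/b)|$ if $a$ and $b$ have the same sign, and $\infty$ otherwise. This satisfies the triangle inequality, and $\rho(a,b)\le\frac15$ implies $a\approx b$. Call an edge $\{z,z^r\}$ *bad* if $\rho(F(z),F(z^r))>\frac15$. We show that a vertex meets $O(j^2\sqrt k)$ bad edges on average.

**Step 1: few points are unstable in many directions.** Let $G$ be nowhere zero and of degree at most $j$ on $\{-1,1\}^m$. Let $\theta(z)$ be the fraction of directions $s$ with $\rho(G(z),G(z^s))>\frac1{10}$. We claim that

$$\mathbb E\big(\theta(z)-\tfrac18\big)_+\le C_2j^2/\sqrt m.\tag{3}$$

For $s\in R\subseteq\{1,\dots,m\}$, define

$$\tau_s(R,z)=\frac{\sum_{B\subseteq R}\big(G(z^B)-G(z^{B\triangle\{s\}})\big)^2}{4\sum_{B\subseteq R}G(z^B)^2}\in[0,1].$$

This quantity has four properties.

- **(a)** If $\rho(G(z),G(z^s))>\frac1{10}$, then $\tau_s(\{s\},z)\ge c_0$ for an absolute $c_0>0$. Indeed, for the two values $a,b$ it equals $(a-b)^2/(2a^2+2b^2)$.
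- **(b)** $\sum_{s\in R}\tau_s(R,z)\le j$. This is Parseval's identity on the subcube spanned by $R$ at $z$, where $G$ has degree at most $j$.
- **(c)** For $r\notin R$, the value $\tau_s(R\cup\{r\},z)$ lies between $\tau_s(R,z)$ and $\tau_s(R,z^r)$, because numerators and denominators add.
- **(d)** $\sum_r\mathbb E|\tau_s(R,z)-\tau_s(R,z^r)|\le12j\sqrt m$. Each set $\{z:\tau_s(R,z)>\lambda\}$ is the positive set of a polynomial of degree at most $2j$. Apply Lemma 2 and integrate over $\lambda\in[0,1]$.

Let $p=\lceil8j/c_0\rceil$. If $p>m/2$, then (3) holds for large enough $C_2$. Otherwise, choose $s$ uniformly and grow $\{s\}$ to a set $R$ of size $p$ by adding uniformly random new directions, independently of $z$. Each step has at least $m/2$ choices. By (c) and (d),

$$\mathbb E|\tau_s(\{s\},z)-\tau_s(R,z)|\le24pj/\sqrt m.$$

Now fix $z$. By (a), the mean of $\tau_s(\{s\},z)$ is at least $c_0\theta(z)$. Given $R$, the direction $s$ is uniform in $R$, so by (b) the mean of $\tau_s(R,z)$ is at most $j/p\le c_0/8$. Hence $c_0\,\mathbb E(\theta-\frac18)_+\le24pj/\sqrt m$, which proves (3).

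**Step 2: all noise rates.** For $m\ge2$, let $B$ contain each of the $k$ coordinates independently with probability $1/m$. Put

$$\theta_m(z)=\Pr_B\big[\rho(F(z),F(z^B))>\tfrac1{10}\big].$$

Call $z$ *$m$-steady* if $\theta_m(z)\le\frac14$.

Assign each coordinate $r$ independently to a uniform block $b(r)\in\{1,\dots,m\}$. Take independent uniform $w\in\{-1,1\}^k$ and $\xi\in\{-1,1\}^m$, and set $z_r=w_r\xi_{b(r)}$. For fixed $w$ and $b$, the function $G(\xi)=F(z)$ satisfies the assumptions of Step 1. The point $z$ is uniform and independent of $b$, so $\mathbb E[\theta(\xi)\mid z]=\theta_m(z)$. By Jensen's and Markov's inequalities, (3) gives

$$\Pr[z\text{ is not }m\text{-steady}]\le C_3j^2/\sqrt m.\tag{4}$$

Declare that no point is $1$-steady. With $C_3\ge1$, (4) then also holds for $m=1$.

**Step 3: edges between steady points.** We claim that an $m$-steady point $z$ has at most $4m$ bad edges to other $m$-steady points.

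Let $A$ be the event $\rho(F(z),F(z^B))>\frac1{10}$, so $\Pr[A]\le\frac14$. Suppose $\{z,z^r\}$ is bad and $z^r$ is $m$-steady. Given $r\in B$, we have $z^B=(z^r)^{B\setminus\{r\}}$, and $B\setminus\{r\}$ has the law of $B$ conditioned on $r\notin B$. Thus

$$\Pr\big[\rho(F(z^r),F(z^B))>\tfrac1{10}\ \big|\ r\in B\big]\le\frac{1/4}{1-1/m}\le\frac12.$$

The triangle inequality gives $\Pr[A\mid r\in B]\ge\frac12$. So the indicators of $A$ and of $r\in B$ have covariance at least $1/(4m)$. The indicators of $r\in B$ are independent and have variance at most $1/m$. If there are $N$ such directions, Bessel's inequality gives $N/(16m)\le\mathrm{Var}(\mathbb 1_A)\le\frac14$, as claimed.

**Step 4: summing over scales.** Consider the powers of two $m=1,2,4,\dots$ not exceeding $k$. For each bad edge, take the largest $m$ at which an endpoint is not $m$-steady, and charge the edge to that endpoint at scale $m$.

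A point receives at most $8m$ charges at scale $m$. At the top scale this holds because $k<2m$. At any other scale both endpoints are $2m$-steady, and Step 3 applies. By (4), the average number of bad edges at a vertex is at most

$$2\sum_m8m\cdot C_3j^2/\sqrt m=O(j^2\sqrt k).\qquad∎$$

### B.4 Proof of Theorem 2

Necessarily $\kappa\ge1$. If $j>k/2$ the bound is trivial for large $C$, so assume $j\le k/2$.

Let $X'\sim U$ be independent of $X$. Write $X^{(J)}$ for $X$ with the coordinates in $J$ replaced by those of $X'$. Independently, choose distinct coordinates $r_1,\dots,r_{j+1}$ uniformly, and take $\widetilde X=X^{(\{r_1\})}$. For $J$ disjoint from $\{r_1,\dots,r_i\}$, define

$$Q_i(J)=\sum_{B\subseteq\{r_1,\dots,r_i\}}(-1)^{|B|}F\big(X^{(B\cup J)}\big).$$

Then $Q_{i+1}(J)=Q_i(J)-Q_i(J\cup\{r_{i+1}\})$. Also $Q_{j+1}(\emptyset)=0$, because each summand of $F$ ignores one of the $j+1$ chosen coordinates. With $T_i=Q_i(\{r_{i+1}\})$, telescoping gives

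$$F(X)=T_0+T_1+\dots+T_j,\qquad T_0=F(\widetilde X).\tag{5}$$

For $0\le i<j$, put $B_i=Q_i(\{r_{i+1},r_{i+2}\})$ and $S_i=Q_i(\{r_{i+2}\})$. Then $T_{i+1}=S_i-B_i$.

Consider the event $T_i\not\approx B_i$. Given the chosen coordinates and $X'$, it does not depend on $X_{r_{i+1}}$. Its probability is therefore at most $\kappa$ times its probability when $X\sim U$.

To bound the latter, condition on $r_1,\dots,r_{i+1}$ and on the values of $X$ and $X'$ there. Then $T_i$ is a function of degree at most $j$ in the remaining coordinates of $X$, of which there are at least $k/2$. The value $B_i$ is the same function after one uniformly chosen coordinate is redrawn. Theorem 1 gives

$$\Pr[T_i\not\approx B_i]\le\kappa C_1j^2\sqrt{2/k}.$$

Exchanging $r_{i+1}$ and $r_{i+2}$ gives the same bound for $S_i\not\approx B_i$.

Outside these $2j$ events, every $i<j$ satisfies

$$|T_{i+1}|=|S_i-B_i|\le\tfrac14|B_i|\le\tfrac5{16}|T_i|.$$

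By (5), $|F(X)-F(\widetilde X)|\le\frac5{11}|F(\widetilde X)|$. A union bound completes the proof. ∎

### B.5 Proof of Theorem 3

Given $Y=y$, any $k-1$ coordinates of $X$ are uniform, since exactly one value of the remaining coordinate yields $y$. So Theorem 2 applies with $\kappa=1$. Moreover, $\widetilde X$ is uniform and independent of $Y$.

**Advantage.** Apply Theorem 2 to $s(\cdot,y)-\beta$ for each $y$. The decisions on $(X,Y)$ and $(\widetilde X,Y)$ differ with probability at most $\eta$. Since $(\widetilde X,Y)$ has the law of $(X,Y')$, we obtain $|\mathrm{adv}|\le\eta$.

**Top-1 accuracy.** Let $A$ be the event defining $\mathrm{top}$, and let $\alpha=\Pr[A]$. Let $N$ count the values $y'\ne Y$ with $s(\widetilde X,y')\ge s(\widetilde X,Y)$. Applying Theorem 2 to each difference $s(\cdot,y)-s(\cdot,y')$ gives $\mathbb E[N\mathbb 1_A]\le n\eta$.

For fixed $\widetilde X$, at most $i$ values of $Y$ give $N<i$. Hence $\Pr[N<i]\le i/n$, and

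$$\mathbb E[N\mathbb 1_A]\ge\sum_{i\ge1}(\alpha-i/n)_+\ge\frac n2\,\alpha\Big(\alpha-\frac1n\Big).$$

So $\alpha(\alpha-1/n)\le2\eta$, which implies $\alpha\le1/n+\sqrt{2\eta}$. ∎

### B.6 Proofs of Theorem 4 and Proposition 1

Write $\sum_rX_r=Kn+Y$, and call $K$ the *carry*. The variance of $\sum_rX_r/n$ is at most $k/12$. By Chebyshev's inequality, some set $S$ of at most $2\sqrt k+2\le4\sqrt k$ integers contains $K$ with probability at least $11/12$.

**Part 1.** For an integer $q$, output $y$ when $\sum_rx_r-y\ge qn$. Lemma 1(2) realizes this with $f(a,c)=ka-c$. All candidates are accepted if $K>q$, and none if $K<q$. If $K=q$, exactly the candidates $y\le Y$ are accepted. So

$$\mathrm{adv}=\mathbb E\big[\mathbb 1\{K=q\}\,(n-1-Y)/n\big].$$

Summed over all $q$, this equals $(n-1)/(2n)\ge\frac14$. Summed over $q\in S$, it is at least $\frac14-\frac1{12}=\frac16$. Some $q$ therefore gives advantage at least $1/(24\sqrt k)$.

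**Part 2.** Let $W$ be a set of $w=\lfloor j/2\rfloor$ integers maximizing $\Pr[K\in W]$. Apply Lemma 1(3) to

$$p(x,y)=\frac12-\prod_{q\in W}\Big(\sum_rx_r-y-qn\Big)^2.$$

This is positive exactly when $y=h(x)$ and the carry lies in $W$. So no output is wrong, and $\mathrm{exact}=\Pr[K\in W]$.

Comparing $W$ with the most likely elements of $S$ gives $\mathrm{exact}\ge\frac{11}{12}\min(1,w/(4\sqrt k))$. Since $w\ge j/3$, the first bound follows. For the second, $w$ consecutive carries cover all values of $\sum_rX_r/n$ at distance less than $(w-1)/2$ from the mean. Now apply Hoeffding's inequality.

**Part 3.** Consider the random cube $X+(n/2)z \bmod n$, where $z\in\{0,1\}^k$. Each vertex is uniform on $V^k$. The true value alternates along edges between $Y$ and $Y+n/2 \bmod n$.

The difference of the scores of these two candidates has degree at most $j$ in $z$. It changes sign on every edge whose two ends are both ranked correctly. The expected fraction of such edges is at least $2\,\mathrm{top}-1$. By Lemma 2, it is at most $6j/\sqrt k$. ∎

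**Proposition 1.** Suppose $\mathrm{out}(x)=\{h(x)\}$. Some pattern of weight above $\beta$ matches $(x,h(x))$, and it omits a key variable $x_r$. Then $h(x)$ is output for every key that differs from $x$ only in position $r$, and it is wrong for all of them. So $x$ is the only exactly completed key on some axis-parallel line. There are $kn^{k-1}$ such lines. ∎

### B.7 Proof of Theorem 5

By Lemma 1(1), the score has the form $f(a,c)+g(b,c)$ for key $(a,b)$ and candidate $c$.

**Upper bound on $e_n$.** Let $G$ be the bipartite graph of exactly completed keys. For each $c$, the edges with true value $c$ form a matching $(a_1,b_1),(a_2,b_2),\dots$. Order it so that $f(a_i,c)$ is nonincreasing. For $i<i'$,

$$f(a_i,c)+g(b_{i'},c)\ge f(a_{i'},c)+g(b_{i'},c)>\beta.$$

Thus $c$ is output at $(a_i,b_{i'})$, where it is wrong. Hence

$$(a_i,b_{i'})\notin G\quad\text{for all } i<i'.\tag{6}$$

Fix $\varepsilon>0$. The regularity lemma (Szemerédi, 1978) gives a bound $T(\varepsilon)$ with the following property for large $n$. Each side of $G$ splits into $t\le T(\varepsilon)$ classes of a common size $N$ and a remainder of at most $\varepsilon n$ vertices. All but $\varepsilon t^2$ pairs of classes are $\varepsilon$-regular. A regular pair of density above $\varepsilon$ contains an edge between any two subsets of size at least $\varepsilon N$.

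Mark the edges that meet a remainder, lie in an irregular pair, or lie in a pair of density at most $\varepsilon$. There are at most $4\varepsilon n^2$ of them. In each matching, also mark the first $\lceil\varepsilon N\rceil$ edges meeting each left class and the last $\lceil\varepsilon N\rceil$ edges meeting each right class, or all such edges if there are fewer. This marks at most $2\varepsilon n^2+2tn$ further edges.

Suppose an edge is unmarked. Its pair of classes is regular and has density above $\varepsilon$. In its matching, at least $\varepsilon N$ earlier edges meet its left class, and at least $\varepsilon N$ later edges meet its right class. By (6), no edge joins the corresponding two vertex sets, a contradiction. So $|G|\le6\varepsilon n^2+2T(\varepsilon)n$, and $e_n=o(1)$.

**Lower bound on $e_n$.** For large $n$, let $\ell=\lceil\sqrt{\log n}\rceil$ and $q=\lfloor n^{1/\ell}/2\rfloor$. Identify integers below $(2q)^\ell$ with their digit vectors in base $2q$. Let $A$ consist of those whose digits are all below $q$. Two elements of $A$ add without carries, and their sum is below $n$.

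For $a,b\in A$, the squared norm $\|a+b\|^2$ takes at most $4\ell q^2$ values. Let $R$ be the most frequent one. Set $f(a,c)=\langle a,c\rangle$ if $a\in A$, $c<(2q)^\ell$ and $\|c\|^2=R$, and set $f(a,c)=-1$ otherwise. Use Lemma 1(2) to test whether $f(a,c)+f(b,c)>R-\frac12$.

If $a,b\in A$ and $\|a+b\|^2=R$, then by the Cauchy–Schwarz inequality and integrality only $c=a+b$ passes. Hence

$$e_n\ge\frac{q^{2\ell}}{4\ell q^2n^2}=e^{-O(\sqrt{\log n})}.$$

**Upper bound on $t_n$.** Kopparty et al. (2020) prove that the matrix multiplication tensor $\sum_{a,b,c}\mathsf X_{ac}\mathsf Y_{bc}\mathsf Z_{ab}$ has border subrank $\lceil3n^2/4\rceil$. In particular, if a sum of $m$ monomials with pairwise disjoint variables is a limit of linear substitutions in its three groups of variables, then $m\le\lceil3n^2/4\rceil$.

Multiply $\mathsf X_{ac}$ by $\lambda^{f(a,c)}$ and $\mathsf Y_{bc}$ by $\lambda^{g(b,c)}$. Multiply $\mathsf Z_{ab}$ by $\lambda^{-s((a,b),h(a,b))}$ if $(a,b)$ is ranked correctly, and by zero otherwise. As $\lambda\to\infty$, exactly one monomial survives for each correctly ranked key, namely the one with $c=h(a,b)$. These monomials share no variables, because the table is Latin. The bound follows.

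**Lower bound on $t_n$.** We use the construction of Strassen (1987). Let $\bar c$ be the representative of $c$ modulo $n$ in $J=\{\lfloor n/2\rfloor,\dots,\lfloor n/2\rfloor+n-1\}$. Apply Lemma 1(2) with $f(a,c)=4a\bar c-\bar c^{\,2}$. Up to a constant, the score is

$$2(a+b)^2-2(a+b-\bar c)^2.$$

The true value is the unique maximizer whenever $a+b\in J$. Exactly $\lfloor n^2/4\rfloor$ pairs have $a+b\notin J$. ∎
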